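# Θ(log log κ) Trade-off Metrics Remove Ill-Conditioning from Multiobjective Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for multiobjective optimization problems (MOPs) are cheap when all objectives share one metric. However, no single matrix fits objectives whose Hessians differ by a large factor $\kappa$, and the known global rates of such methods degrade polynomially in $\kappa$. We determine the cost of this mismatch when the metrics are trade-offs, that is, nonnegative combinations, of the Hessians. The task is to find an approximate Pareto solution that is no worse than the starting point in any objective. We first give a monotone method that uses one trade-off metric per iteration. For $m$ convex quadratics it needs $O(\log\log\kappa+m\log(1/\varepsilon))$ iterations, and a similar bound holds whenever each objective is well conditioned in a metric of its own. We then allow only $r$ metrics in the whole run. The optimal number of linear solves is $\kappa^{1/(3^r-1)+o(1)}$ for two objectives and $\kappa^{1/(2^{r+1}-2)+o(1)}$ for $m\ge 2r$ objectives. The lower bounds hold for every deterministic method that accesses the matrices through products and solves. They also show that the term $\log\log\kappa$ cannot be removed.

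## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, has convex differentiable components. A descent method seeks a Pareto solution that is at least as good as the starting point in every objective. Minimizing a weighted sum with prescribed weights does not guarantee this. Suitable weights are unknown in advance, and hence so is the curvature that a preconditioner should capture.

### 1.1 First-order methods

The steepest descent method of Fliege and Svaiter [10] slows down when the objectives have different scales. Chen, Tang and Yang corrected this imbalance by scaling each objective separately [3], and later combined scaling with acceleration [6]. The resulting iteration bounds still grow like a power of the largest condition number.

### 1.2 Second-order methods

Newton's method [9] and its quasi-Newton and regularized variants [17, 22] keep one matrix per objective, which leads to a quadratically constrained subproblem. Solvers for that subproblem work with a sequence of combinations of the $m$ matrices. Standard interior-point estimates [16] bound the length of this sequence by $\sqrt m$ times a logarithm involving the accuracy and the problem data.

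Ansary and Panda [1] and Chen, Li and Yang [2] used one matrix for all objectives. Chen, Tang and Yang [4] asked for a method that has cheap steps, converges fast and is insensitive to conditioning. They proposed to combine Barzilai-Borwein scaling with a *trade-off metric* $\sum_iw_i\nabla^2F_i$, whose weights come from the previous iteration; see also [5]. Their linear rate is fast only if all objectives are well conditioned relative to the *same* matrix. Recently, Chen and Yang [7] proved local superlinear convergence for this type of method, assuming that unit steps are eventually accepted and that a Dennis-Moré condition holds.

Two questions remain. Can trade-off metrics remove ill-conditioning globally when the Hessians are very different from one another? If so, how many metrics are needed? The second question matters because each new metric requires a factorization, while reusing one is cheap. With $\kappa$ denoting the mismatch between the Hessians, our contributions are as follows.

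- We give a monotone method with one trade-off metric and one $m$-dimensional subproblem per iteration. After $\lceil\log_2\log_2(m\kappa)\rceil$ iterations, it converges linearly at a rate independent of $\kappa$ (Theorem 5.1).
- We show that with $r$ metrics in total, about $\kappa^\theta$ solves suffice, where $\theta$ is given in Table 1 (Theorem 6.1).
- We prove that these exponents are optimal, and that $\Omega(\log\log\kappa)$ solves are needed even for two quadratics and arbitrarily many metrics (Theorem 7.1 and Corollary 7.1).

| number of metrics | 1 | 2 | 3 | $r$ |
|---|---|---|---|---|
| $m=2$ | $1/2$ | $1/8$ | $1/26$ | $1/(3^r-1)$ |
| $m\ge2r$ | $1/2$ | $1/6$ | $1/14$ | $1/(2^{r+1}-2)$ |

*Table 1. The optimal exponent $\theta$.*

Several tools come from earlier work. Our direction is a variable metric version of the Nash bargaining direction of Navon et al. [13]. A square-root contraction of weights, with a doubly logarithmic iteration count, appears in the computation of Lewis weights by Cohen and Peng [8]. The base 3 for two objectives comes from the interval argument for contractions of Sikorski and Woźniakowski [19]. The lower bound uses a resisting oracle in the manner of Nemirovski and Yudin [14], with a new construction that also resists linear solves.

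Section 2 states the assumptions, and Section 3 describes the directions and the cost model. Sections 4 and 5 present and analyze the monotone method. Section 6 treats metric selection under a budget, and Section 7 proves the lower bounds.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\|d\|_A^2=\langle d,Ad\rangle$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. The geometric mean $\operatorname{gm}(u)=(u_1\cdots u_m)^{1/m}$ is concave and homogeneous on $\mathbb R^m_+$, and hence superadditive. For a point $x$, let
$$\mathcal L(x)=\{y:F(y)\preceq F(x)\},\qquad \ell_i(d)=-\langle\nabla F_i(x),d\rangle .$$
We write $\ell_i^k$ when $x=x^k$.

**Definition 2.1.** A point $x$ is a *Pareto solution* if $F(y)=F(x)$ for all $y\in\mathcal L(x)$. It is a *weakly Pareto solution* if no $y$ satisfies $F(y)\prec F(x)$. It is *Pareto critical* if no $d$ satisfies $\ell(d)\succ0$.

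For convex objectives the last two notions coincide [9, Theorem 3.1]. The following assumption holds throughout.

**Assumption 2.1.** There are symmetric matrices $A_i\succeq0$ with $\sum_iA_i\succ0$, and a number $Q\ge1$, such that for all $x,y$ and $i$,
$$\tfrac12\|y-x\|_{A_i}^2\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le\tfrac Q2\|y-x\|^2_{A_i}.\tag{1}$$

Thus each objective is compared with its own metric. Convex quadratics, including linear functions, satisfy (1) with $Q=1$. So do, with $Q=c^2$, functions whose Hessians are stable in the sense that $\nabla^2F_i(x)\preceq c\nabla^2F_i(y)$ for all $x,y$; compare [11]. Since $\sum_iF_i$ is strongly convex, every $\mathcal L(x)$ is compact.

The next assumption measures the mismatch between the metrics. It holds, for example, if $I\preceq A_i\preceq\kappa I$ for all $i$.

**Assumption 2.2.** $A_i\preceq\kappa A_j$ for all $i,j\in[m]$.

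We measure accuracy by the Nash product [12] of the improvements that are still possible:
$$N(x)=\max_{y\in\mathcal L(x)}\operatorname{gm}\big(F(x)-F(y)\big).$$
This function vanishes exactly at weakly Pareto solutions, and $N(y)\le N(x)$ for $y\in\mathcal L(x)$. It also controls the merit functions of [4, 21], since for every $\alpha\succ0$,
$$u_0^\alpha(x):=\sup_y\min_i\frac{F_i(x)-F_i(y)}{\alpha_i}\le\frac{N(x)}{\operatorname{gm}(\alpha)}.$$

**Definition 2.2.** Given $x^0$, a point $\hat x$ is an *$\varepsilon$-solution* if $F(\hat x)\preceq F(x^0)$ and $N(\hat x)\le\varepsilon N(x^0)$.

This notion is invariant under rescaling of the objectives and under affine changes of variables.

**Lemma 2.1.** Let $y\in\mathcal L(x)$, $e=y-x$ and $z=(x+y)/2$. Then $z\in\mathcal L(x)$, and for all $i$,
$$\ell_i(e)\ge F_i(x)-F_i(y)+\tfrac12\|e\|^2_{A_i}\ge0,\qquad \|e\|_{A_i}^2\le8\big(F_i(x)-F_i(z)\big).$$

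*Proof.* The first inequality is (1). Applying (1) at $z$ to both $x$ and $y$ and adding gives $F_i(x)+F_i(y)-2F_i(z)\ge\frac14\|e\|_{A_i}^2$. The remaining claims follow from $F_i(y)\le F_i(x)$. ∎

## 3 Descent directions with a single metric

### 3.1 Barzilai-Borwein direction

Given $B\succ0$ and Barzilai-Borwein parameters $\alpha\succ0$, the direction of [4] solves
$$\min_d\max_{i\in[m]}\ \frac{\langle\nabla F_i(x),d\rangle}{\alpha_i}+\frac12\|d\|_B^2.\tag{2}$$
The rate in [4, Theorem 5.3] depends polynomially on the condition numbers of the objectives relative to $B$. For $A_1=\operatorname{diag}(1,\kappa)$ and $A_2=\operatorname{diag}(\kappa,1)$, the product of these two condition numbers is at least $\kappa^2$ for every $B$. An analysis of this kind therefore cannot avoid a power of $\kappa$.

### 3.2 Nash direction

At a noncritical point $x$, the *Nash direction* for $B\succ0$ is
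$$p=\arg\min_{d:\ \ell(d)\succ0}\ \frac12\|d\|_B^2-\frac1m\sum_i\ln\ell_i(d).\tag{3}$$
For $B=I$ it is, up to length, the direction of [13].

**Lemma 3.1.** We have $\|p\|_B=1$, and for every $e\in\mathbb R^n$,
$$\frac1m\sum_i\frac{\ell_i(e)}{\ell_i(p)}\le\|e\|_B.\tag{4}$$
In particular, if $\ell(e)\succeq0$, then $\ell_i(e)\le m\,\ell_i(p)\|e\|_B$ for all $i$.

*Proof.* The optimality condition of (3) is $Bp=-\frac1m\sum_i\nabla F_i(x)/\ell_i(p)$. Hence the left side of (4) equals $\langle Bp,e\rangle$. Take $e=p$, and then use the Cauchy-Schwarz inequality. ∎

**Remark 3.1.** The optimality condition shows that $p$ solves (2) with $\alpha_i=\ell_i(p)$ and with all dual variables equal to $1/m$. It also gives $p=-B^{-1}JF(x)^Tv$, where $v\succ0$ minimizes $\frac12\|JF(x)^Tv\|^2_{B^{-1}}-\frac1m\sum_i\ln v_i$. As for (2), one needs only the vectors $B^{-1}\nabla F_i(x)$ and a convex problem in $m$ variables. We assume that such small problems are solved exactly.

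### 3.3 The trade-off oracle

For $w\in\mathbb R^m_+$, let $A_w=\sum_iw_iA_i$.

**Definition 3.1.** In one *call*, a method chooses $w\in\mathbb R^m_+$ with $A_w\succ0$ and at most $m$ vectors $v\in\mathbb R^n$. For each $v$ it receives $F_i(v)$, $\nabla F_i(v)$ and $A_iv$ for all $i$, together with $A_w^{-1}v$. The *number of metrics* is the number of distinct $w$ used in the run.

The number of metrics counts factorizations, and the number of calls counts rounds of back-substitutions, products and gradient evaluations.

## 4 NDMO_VM: Nash descent method for MOPs with variable metrics

The method weights each objective by the reciprocal of the decrease predicted for it in the previous iteration. It uses symmetric matrices $H_i^k$ with
$$A_i\preceq H_i^k\preceq\omega A_i .$$
One may take $H_i^k=A_i$ and $\omega=1$. For twice differentiable objectives one may also take $H_i^k=\nabla^2F_i(x^k)$ and $\omega=Q$. The method does not need to know $Q$, $\omega$ or $\kappa$.

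**Algorithm 1 (NDMO_VM).** Choose $x^0$ and $\alpha^0\succ0$, and set $d^{-1}=0$. For $k=0,1,\dots$:

1. Stop if $x^k$ is Pareto critical.
2. Set $B_k=\frac1m\sum_iH_i^k/\alpha_i^k$, and compute the Nash direction $p^k$ at $x^k$ for $B_k$.
3. Set $q^k=p^k+d^{k-1}$ and
$$\nu_k=\max_i\frac{\|q^k\|^2_{H_i^k}}{m\,\ell_i^k(q^k)},\qquad d^k=\frac{q^k}{\nu_k},\qquad\alpha_i^{k+1}=\ell_i^k(d^k).$$
4. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\langle\nabla F_i(x^k+td^k),d^k\rangle\le-\frac12\alpha_i^{k+1}$ for all $i$. Set $x^{k+1}=x^k+t_kd^k$.

**Proposition 4.1.** Algorithm 1 is well defined, $t_k\ge1/(4mQ)$, and
$$F_i(x^k)-F_i(x^{k+1})\ge\frac{\alpha_i^{k+1}}{8mQ},\qquad\alpha_i^{k+1}\ge\frac{\ell_i^k(p^k)}{\nu_k}>0.\tag{5}$$
Moreover, $\nu_k\le8\omega$ for $k\ge1$.

*Proof.* For $k\ge1$, Step 4 of the previous iteration gives $\ell_i^k(d^{k-1})\ge\alpha_i^k/2$. Hence $\ell_i^k(q^k)\ge\ell_i^k(p^k)>0$ for every $k\ge0$. Also $\nu_k>0$, because $\sum_iH_i^k\succ0$. This proves the second inequality in (5).

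The choice of $\nu_k$ ensures that
$$\|d^k\|^2_{A_i}\le\|d^k\|^2_{H_i^k}\le m\alpha_i^{k+1}.\tag{6}$$
By (1) and (6),
$$\langle\nabla F_i(x^k+td^k),d^k\rangle\le-\alpha_i^{k+1}+Qt\|d^k\|_{A_i}^2\le-(1-mQt)\alpha_i^{k+1}.$$
So every $t\le1/(2mQ)$ passes the test, and $t_k\ge1/(4mQ)$. Convexity and Step 4 give $F_i(x^k)-F_i(x^{k+1})\ge t_k\alpha_i^{k+1}/2$, which completes (5).

Let $k\ge1$. From $\|p^k\|_{B_k}=1$ we get $\|p^k\|^2_{H_i^k}\le m\alpha_i^k$, and from (6) we get $\|d^{k-1}\|^2_{H_i^k}\le\omega m\alpha_i^k$. Therefore
$$\|q^k\|^2_{H_i^k}\le4\omega m\alpha_i^k\le8\omega m\,\ell_i^k(q^k).\qquad∎$$

For $H_i^k=A_i$, one iteration thus uses one metric and $O(\log(mQ))$ calls.

## 5 Convergence analysis

If Algorithm 1 stops, it returns a weakly Pareto solution in $\mathcal L(x^0)$. In this section we assume that it does not stop.

### 5.1 Self-correction of the weights

We compare the decrease that is still possible with the predicted decrease:
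$$G_k=\max_{y\in\mathcal L(x^k)}\frac1m\sum_i\frac{F_i(x^k)-F_i(y)}{\alpha_i^{k+1}}.$$
A poorly chosen metric makes $G_k$ large. The next lemma shows that each iteration replaces this defect by its square root, up to a constant.

**Lemma 5.1.** Let $\bar G=512\omega^3$.

(i) $G_k\le\sqrt{\bar G\,G_{k-1}}$ for all $k\ge1$.

(ii) If $A_i/\alpha_i^0\preceq\kappa A_j/\alpha_j^0$ for all $i,j$, then $G_0\le2m\omega\kappa$.

*Proof.* Let $y$ attain $G_k$, and put $e=y-x^k$. Lemma 2.1, (5) and (4) give
$$G_k\le\frac{\nu_k}m\sum_i\frac{\ell_i^k(e)}{\ell_i^k(p^k)}\le\nu_k\|e\|_{B_k}.\tag{7}$$

(i) The midpoint $z=(x^k+y)/2$ lies in $\mathcal L(x^k)\subseteq\mathcal L(x^{k-1})$. By Lemma 2.1 and $F(x^k)\preceq F(x^{k-1})$,
$$\|e\|^2_{B_k}\le\frac{8\omega}m\sum_i\frac{F_i(x^{k-1})-F_i(z)}{\alpha_i^k}\le8\omega G_{k-1}.$$
Insert this and $\nu_k\le8\omega$ into (7).

(ii) Let $j$ attain the maximum that defines $\nu_0$. Since $q^0=p^0$ and $\|p^0\|^2_{H_j^0}\le m\alpha_j^0$, we have $\nu_0\le\alpha_j^0/\ell_j^0(p^0)$. The hypothesis gives $\alpha_j^0B_0\preceq\omega\kappa A_j$. By Lemmas 2.1 and 3.1,
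$$\alpha_j^0\|e\|_{B_0}^2\le\omega\kappa\|e\|_{A_j}^2\le2\omega\kappa\,\ell_j^0(e)\le2m\omega\kappa\,\ell_j^0(p^0)\|e\|_{B_0}.$$
Hence $\nu_0\|e\|_{B_0}\le2m\omega\kappa$, and (7) applies. ∎

### 5.2 Linear convergence

Let $\Delta_i(x)=F_i(x)-\min_{y\in\mathcal L(x)}F_i(y)$.

**Theorem 5.1.** Suppose that Assumption 2.1 holds, and put
$$\tau=\frac1{2^{13}mQ\omega^3},\qquad k_0=\big\lceil\log_2\log_2\max\{2,G_0/\bar G\}\big\rceil .$$
Every iteration of Algorithm 1 decreases every objective, and the following statements hold.

(i) $N(x^{k+1})\le(1-\tau)N(x^k)$ for all $k\ge k_0$.

(ii) The iterates converge to a Pareto solution $x^*$, and for all $i$ and $k\ge k_0$,
$$\tfrac18\|x^k-x^*\|^2_{A_i}\le\Delta_i(x^k)\le(1-\tau/m)^{k-k_0}\Delta_i(x^0).$$

(iii) If $A_i/\alpha_i^0\preceq\kappa A_j/\alpha_j^0$ for all $i,j$, then for $0<\varepsilon<1$ the point $x^k$ is an $\varepsilon$-solution whenever
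$$k\ge\lceil\log_2\log_2(m\kappa)\rceil+\tau^{-1}\ln(1/\varepsilon).$$

*Proof.* Lemma 5.1(i) gives $G_k/\bar G\le(G_0/\bar G)^{2^{-k}}$. So $G_k\le2\bar G$ for $k\ge k_0$. Fix such a $k$, and let $\delta=F(x^k)-F(x^{k+1})$.

(i) The inequality between the arithmetic and geometric means gives $N(x^k)\le G_k\operatorname{gm}(\alpha^{k+1})$. By (5), $\operatorname{gm}(\delta)\ge\tau N(x^k)$. For $y\in\mathcal L(x^{k+1})$, superadditivity yields
$$\operatorname{gm}\big(F(x^{k+1})-F(y)\big)+\operatorname{gm}(\delta)\le\operatorname{gm}\big(F(x^k)-F(y)\big)\le N(x^k).$$
Now maximize over $y$.

(ii) All terms in the sum defining $G_k$ are nonnegative, so $\Delta_i(x^k)\le mG_k\alpha_i^{k+1}$. With (5),
$$\Delta_i(x^{k+1})\le\Delta_i(x^k)-\delta_i\le(1-\tau/m)\Delta_i(x^k).$$
By Lemma 2.1, $\|y-x^k\|^2_{A_i}\le8\Delta_i(x^k)$ for all $y\in\mathcal L(x^k)$. Since $\sum_iA_i\succ0$, the nested compact sets $\mathcal L(x^k)$ shrink to one point $x^*$, which satisfies the stated bound. Every point of $\mathcal L(x^*)$ lies in all these sets, so $x^*$ is a Pareto solution.

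(iii) Lemma 5.1(ii) gives $G_0/\bar G\le m\kappa$. Apply (i) and $N(x^{k_0})\le N(x^0)$. ∎

**Remark 5.1.** Under Assumption 2.2, part (iii) applies with $\alpha^0=(1,\dots,1)$. One may instead use the Barzilai-Borwein values $\alpha_i^0=\langle s,\nabla F_i(x^0+s)-\nabla F_i(x^0)\rangle$ for any $s\ne0$. They lie between $\|s\|_{A_i}^2$ and $Q\|s\|_{A_i}^2$. For positive definite $A_i$, part (iii) then holds with
$$\kappa=Q\max_{i,j}\frac{\lambda_{\max}(A_j^{-1}A_i)}{\lambda_{\min}(A_j^{-1}A_i)},$$
which is unaffected by imbalances among the objectives. Parts (i) and (ii) allow singular $A_i$, and in particular linear objectives.

**Remark 5.2.** The term $d^{k-1}$ in Step 3 serves only to improve the dependence on $m$. Suppose that we take $q^k=p^k$. Lemma 3.1 with $e=d^{k-1}$, together with (6), gives $\alpha_i^k/2\le m\,\ell_i^k(p^k)\sqrt{\omega m}$. Hence $\nu_k\le2m\sqrt{\omega m}$ for $k\ge1$, and the proofs above hold with $\bar G=32m^3\omega^2$ and $\tau=1/(16mQ\bar G)$. By Remark 3.1, this variant with $H_i^k=\nabla^2F_i(x^k)$ uses subproblem (2) and the lagged trade-off Hessian of [4, Section 6.1], up to scalar factors. It differs from that method in the scaling parameters and the stepsize.

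## 6 Metric selection under a budget

We now allow only $r$ metrics. In this section, Assumptions 2.1 and 2.2 hold with known $Q$ and $\kappa\ge16$. The functionals $\ell_i$ are taken at $x^0$, which we may assume to be noncritical. The plan is to locate good weights while staying at $x^0$, and then to minimize one scalar function. The output will satisfy $F(\hat x)\preceq F(x^0)$, but the intermediate points need not decrease $F$ monotonically.

A metric that has been factorized can simulate nearby metrics.

**Lemma 6.1.** Let $aA_w\preceq A_{w'}\preceq bA_w$ with known $b\ge a>0$. There is a symmetric $M$ with $A_{w'}\preceq M\preceq2A_{w'}$ such that $M^{-1}$ can be applied to $m$ vectors in $O(\sqrt{b/a})$ calls, all with the weight $w$.

*Proof.* A scaled Chebyshev polynomial $\pi$ of degree $O(\sqrt{b/a})$ satisfies $\pi(0)=1$ and $|\pi|\le1/3$ on $[a,b]$; see [18, Section 6.11]. The polynomial $g(t)=3(1-\pi(t))/(4t)$ then satisfies $1/2\le tg(t)\le1$ on $[a,b]$. Take $M^{-1}=g(A_w^{-1}A_{w'})A_w^{-1}$. ∎

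### 6.1 The target trade-off

We work with logarithmic weights. For $z\in\mathbb R^m$, put
$$A[z]=\sum_i\exp(z_i)A_i,\qquad\operatorname{osc}(z)=\max_iz_i-\min_iz_i,\qquad\operatorname{fl}(z)_i=\max\{z_i,\ \max_jz_j-\ln\kappa\}.$$
The map $\operatorname{fl}$ is monotone and commutes with adding a constant, so it is nonexpansive for the seminorm $\operatorname{osc}$. Assumption 2.2 gives
$$A[z]\preceq A[\operatorname{fl}(z)]\preceq(m+1)A[z].\tag{8}$$

Define
$$K=\{e:\|e\|^2_{A_i}\le2\ell_i(e)\text{ for all }i\},\qquad s_i=\max_{e\in K}\ell_i(e).$$
The set $K$ is compact and convex, and it contains $\mathcal L(x^0)-x^0$ by Lemma 2.1. Since $x^0$ is noncritical, $s_i>0$. The average $\bar e$ of $m$ maximizers, one for each $i$, satisfies
$$\bar e\in K,\qquad\ell_i(\bar e)\ge s_i/m\quad\text{for all }i.\tag{9}$$
The unknown target is $z^*=(-\ln s_i)_i$. We also write $z^\circ=\operatorname{fl}(z^*)$, so that $\operatorname{osc}(z^\circ)\le\ln\kappa$.

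Given $z$, take any $M$ with $A[z]\preceq M\preceq2A[z]$, and let $p$ be the Nash direction at $x^0$ for $M$. Set
$$\Psi(z)=(-\ln\ell_i(p))_i,\qquad\Phi(z)=\operatorname{fl}(\Psi(z)),\qquad\beta=\ln(8m^3).$$

**Lemma 6.2.** For every such $M$,
$$\operatorname{osc}(\Phi(z)-z^\circ)\le\operatorname{osc}(\Psi(z)-z^*)\le\tfrac12\operatorname{osc}(z-z^\circ)+\beta .$$

*Proof.* The first inequality holds because $\operatorname{fl}$ is nonexpansive. Let $M^*=A[z^*]/(2m)$. By (8), there are $\xi,\zeta>0$ with
$$\xi M^*\preceq M\preceq\zeta M^*,\qquad\zeta/\xi\le2(m+1)\exp(\operatorname{osc}(z-z^\circ)).$$
Every $e\in K$ satisfies $\ell(e)\succeq0$ and $\|e\|_{M^*}\le1$. Lemma 3.1 therefore gives $s_i\le m\sqrt\zeta\,\ell_i(p)$.

Conversely, let $e=\sqrt\xi\,p/m$. From $\|p\|_M=1$ and (9), we get $\|e\|^2_{A_j}\le2s_j/m\le2\ell_j(\bar e)$ for all $j$. Thus $e'=(\bar e+e)/4$ satisfies $\|e'\|^2_{A_j}\le\ell_j(\bar e)/2\le2\ell_j(e')$. So $e'\in K$, and $\ell_i(e)\le4s_i$. We have shown that
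$$\frac1{m\sqrt\zeta}\le\frac{\ell_i(p)}{s_i}\le\frac{4m}{\sqrt\xi}\quad\text{for all }i.$$
Take logarithms and use $4m^2\sqrt{2(m+1)}\le8m^3$. ∎

### 6.2 What one metric reveals

Fix $c\in(0,\ln\kappa]$.

**Lemma 6.3.** Let $\operatorname{osc}(\bar z-z^\circ)\le c+4\beta+D$, where $0\le D\le\ln\kappa-c$. With the single metric $A[\bar z]$ and $m^{O(1)}\exp(c/2)\ln\ln\kappa$ calls, one can compute:

(i) a vector $z'$ with $\operatorname{osc}(z'-z^*)\le D/2+3\beta$;

(ii) if $m=2$, a vector $z''$ with $\operatorname{osc}(z''-z^\circ)\le\max\{c,D/3\}+4\beta$.

*Proof.* (i) Let $b=c+4\beta$. The *midrange* of a vector is the mean of its largest and smallest entries. Define $\Pi(y)$ by truncating the entries of $y-\bar z$ to the interval of length $b$ centered at their midrange, and then adding $\bar z$. We claim that
$$\operatorname{osc}(\Pi(y)-z^\circ)\le\max\{D,\ \operatorname{osc}(y-z^\circ)+D/2\}.\tag{10}$$

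To prove this, we may assume that $\bar z=0$ and that $y$ and $z^\circ$ both have midrange $0$. Then $|z_i^\circ|\le(b+D)/2$. The numbers $E_+=\max_i(y_i-z_i^\circ)$ and $E_-=\max_i(z_i^\circ-y_i)$ are nonnegative, and their sum is $\operatorname{osc}(y-z^\circ)$. Truncation raises an entry only to $-b/2$ and lowers an entry only to $b/2$. Hence
$$-\max\{E_-,D/2\}\le\Pi(y)_i-z_i^\circ\le\max\{E_+,D/2\},$$
which implies (10).

Now iterate $z^{l+1}=\Pi(\Phi(z^l))$ from $z^0=\bar z$. Since $\operatorname{osc}(z^l-\bar z)\le b$, Lemma 6.1 evaluates $\Psi(z^l)$ in $O(\exp(b/2))$ calls. Let $h_l=\operatorname{osc}(z^l-z^\circ)$. Lemma 6.2 and (10) give
$$h_{l+1}\le\max\{D,\ h_l/2+\beta+D/2\}.$$
By induction, $h_l\le D+2\beta+2^{-l}h_0$. For $J=\lceil\log_2(\ln\kappa+4\beta)\rceil$ we obtain $h_J\le D+4\beta$. By Lemma 6.2, $z'=\Psi(z^J)$ has the required property.

(ii) Identify $z\in\mathbb R^2$ with the number $z_1-z_2$, so that $\operatorname{osc}$ becomes the absolute value. Evaluate $\Phi$ at $\bar z\pm c$ by Lemma 6.1, and put
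$$g_\pm=\pm\big(\Phi(\bar z\pm c)-\bar z\big)-c,\qquad a_\pm=\pm(z^\circ-\bar z)-c .$$
The numbers $g_\pm$ are known. We have $a_\pm\le D+4\beta$, and Lemma 6.2 gives $|g_\pm-a_\pm|\le|a_\pm|/2+\beta$.

If $g_+\le\beta$ and $g_-\le\beta$, then $a_\pm\le4\beta$, and we take $z''=\bar z$.

Otherwise, suppose by symmetry that $g_+>\beta$. Then $a_+>0$. With $h=\frac23(g_+-\beta)$,
$$h\le a_+\le\min\{3h+4\beta,\ D+4\beta\}.$$
This known interval has length $\min\{2h,D-h\}+4\beta\le2D/3+4\beta$. Its midpoint determines $z^\circ$ to within $D/3+2\beta$. ∎

### 6.3 Complexity with $r$ metrics

**Theorem 6.1.** Let $r\ge1$ and $0<\varepsilon<1$. Put $\theta=1/(3^r-1)$ if $m=2$, and $\theta=1/(2^{r+1}-2)$ otherwise. A deterministic method finds an $\varepsilon$-solution with at most $r$ metrics and at most
$$(mQ)^{O(1)}\,\kappa^\theta\,\big(r\ln\ln\kappa+\ln(1/\varepsilon)\big)$$
calls. The constant in the exponent $O(1)$ is absolute.

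*Proof.* Set $c=2\theta\ln\kappa$, so that $\exp(c/2)=\kappa^\theta$.

*Step 1: the metrics.* Let $\rho=3$ if $m=2$, and $\rho=2$ otherwise. Define $D_r=0$ and $D_j=\rho(c+D_{j+1})$ for $1\le j<r$. Then
$$c+D_1=c(1+\rho+\dots+\rho^{r-1})=\ln\kappa .$$
We construct $\bar z^1,\dots,\bar z^r$ with
$$\operatorname{osc}(\bar z^j-z^\circ)\le c+4\beta+D_j.$$
Start with $\bar z^1=0$. Given $\bar z^j$ with $j<r$, apply Lemma 6.3 with $D=D_j$. Take $\bar z^{j+1}=z''$ if $m=2$, and $\bar z^{j+1}=\operatorname{fl}(z')$ otherwise. The required bound follows from $D_j/\rho=c+D_{j+1}$.

Finally, apply Lemma 6.3(i) to $\bar z^r$ with $D=0$. This gives $z'$ with $\operatorname{osc}(z'-z^*)\le3\beta$. Put $w_i=\exp(z_i')$. Then $\operatorname{osc}(\operatorname{fl}(z')-\bar z^r)\le c+7\beta$. By (8) and Lemma 6.1, the $r$th metric provides a matrix $M$ with $A_w\preceq M\preceq2A_w$, whose inverse can be applied in $m^{O(1)}\kappa^\theta$ calls.

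*Step 2: a scalar problem.* Let
$$\Gamma=\exp(3\beta),\qquad\delta=\frac1{4mQ},\qquad\eta=\frac\delta{4m\Gamma}.$$
Consider the augmented Tchebycheff function (compare [20])
$$\varphi=\max_i\varphi_i,\qquad\varphi_i=f_i+\eta\sum_jf_j,\qquad f_i=w_i\big(F_i-F_i(x^0)\big),$$
and let $\varphi^*$ be its minimum. Multiplying $w$ and $M$ by a common factor does not change the iterates in Step 3. For the analysis we may therefore assume that $1\le w_is_i\le\Gamma$ for all $i$. Then $f_i\ge-\Gamma$ on $\mathcal L(x^0)$.

By (1) and (9), the point $\bar y=x^0+\bar e/(2Q)$ satisfies
$$f_i(\bar y)\le-w_i\ell_i(\bar e)/(4Q)\le-\delta .$$
Hence $\varphi^*\le\varphi(\bar y)\le-\delta$ and $\operatorname{gm}(w)N(x^0)\ge\delta$.

Every $y$ with $\varphi(y)\le-\delta/2$ lies in $\mathcal L(x^0)$. Otherwise, the segment from $\bar y$ to $y$ would contain a point with $\max_if_i=0$. At that point $\varphi\ge-\eta m\Gamma=-\delta/4$, which contradicts convexity. In particular, $\varphi^*\ge-2\Gamma$.

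Suppose now that $\varphi(\hat x)-\varphi^*\le\varepsilon\eta\delta$. Then $\hat x\in\mathcal L(x^0)$. For $y\in\mathcal L(\hat x)$,
$$\eta\operatorname{gm}(w)\operatorname{gm}\big(F(\hat x)-F(y)\big)\le\eta\sum_i\big(f_i(\hat x)-f_i(y)\big)\le\varphi(\hat x)-\varphi(y)\le\varepsilon\eta\delta .$$
So $\hat x$ is an $\varepsilon$-solution.

*Step 3: minimization.* Each $\varphi_i$ is $(\eta/2)$-strongly convex and $2Q$-smooth relative to the same norm $\|\cdot\|_M$. Starting at $x^0$, apply the gradient method for minimax problems [15, Section 2.3]:
$$y^+=\arg\min_v\ \max_i\{\varphi_i(y)+\langle\nabla\varphi_i(y),v-y\rangle\}+Q\|v-y\|_M^2 .$$
One step needs the values and gradients at $y$, the vectors $M^{-1}\nabla\varphi_i(y)$, and a quadratic problem over the simplex.

For every $v$ we have $\varphi(y^+)\le\varphi(v)+(Q-\eta/4)\|v-y\|^2_M$. Choose $v=y+t(y^*-y)$, where $y^*$ minimizes $\varphi$ and $t=\eta/(4Q)$. Strong convexity then gives
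$$\varphi(y^+)-\varphi^*\le(1-t)(\varphi(y)-\varphi^*).$$
The initial gap is at most $2\Gamma$, so $\lceil t^{-1}\ln(2\Gamma/(\varepsilon\eta\delta))\rceil$ steps suffice. Adding the calls of Steps 1 and 3 proves the theorem. ∎

**Remark 6.1.** For $r=\lceil\log_2(1+\ln\kappa)\rceil$ we have $\kappa^\theta\le2$. This number of factorizations is independent of $\varepsilon$, $m$, $n$ and $Q$.

## 7 Lower bounds

**Theorem 7.1.** Let $m\ge2$ and $r\ge1$. Let $\theta=1/(3^r-1)$, or let $m\ge2r$ and $\theta=1/(2^{r+1}-2)$. Let $T$ be a positive integer with $6mT\le\kappa^\theta$, and let $n\ge m(2T+1)$.

Consider any deterministic method that starts at $x^0=0$, makes fewer than $T$ calls and uses at most $r$ metrics. There is a quadratic problem, satisfying Assumptions 2.1 and 2.2 with $Q=1$, on which its output is not an $\varepsilon$-solution for any $\varepsilon<1/2$.

The hard problem consists of $m$ chains of coordinates. After each call, we extend every chain by a link whose cross term cancels in the metric just chosen. The solve therefore reveals nothing beyond that link. The links must nevertheless couple their endpoints strongly for the target weights, so we first show how to keep the target away from all the chosen weights.

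### 7.1 Hiding the target

Put $E=32m^2T^2$, so that $E\le\kappa^{2\theta}$. For a nonzero $w\in\mathbb R_+^m$, let
$$\tilde w_h=w_h+\kappa^{-1}\sum_{j\ne h}w_j>0 .$$
A *box* is a product of $m$ nonempty closed subintervals of $[1,\kappa]$. A box $U$ *avoids* $w$ if there are indices $i\ne j$ with
$$\tilde w_j\min_{u\in U}\frac{u_j}{u_l^2}\ \ge\ E\,\tilde w_i\max_{u\in U}\frac{u_i}{u_l^2}\qquad\text{for all }l\in[m].\tag{11}$$
Every sub-box of $U$ then avoids $w$ as well.

**Lemma 7.1.** Suppose that weight vectors are presented one at a time, and that at most $r$ of them are distinct. One can answer each with a box that avoids it, in such a way that the boxes are nested.

*Proof.* We change the box only when a new vector $w$ appears.

*Case $\theta=1/(2^{r+1}-2)$ and $m\ge2r$.* Let $\Lambda_s=E^{2^{r-s+1}-1}$ for $1\le s\le r+1$. Then $\Lambda_1\le\kappa$, $\Lambda_s=E\Lambda_{s+1}^2$ and $\Lambda_{r+1}=1$. For $s\le r$, coordinates $2s-1$ and $2s$ start with the interval $[1,\Lambda_s]$. All other coordinates are fixed at $1$.

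When the $s$th new vector appears, write $\{2s-1,2s\}=\{i,j\}$ with $\tilde w_j\ge\tilde w_i$. Fix $u_i=1$ and $u_j=\Lambda_s$. The ratio of the endpoints of every interval is now at most $\Lambda_{s+1}$, and (11) follows.

*Case $\theta=1/(3^r-1)$.* Let $\Lambda_s=E^{(3^{r-s+1}-1)/2}$. Then $\Lambda_1\le\kappa$, $\Lambda_s=E\Lambda_{s+1}^3$ and $\Lambda_{r+1}=1$. Coordinates $l>2$ are fixed at $1$. Before the $s$th new vector, each coordinate $h\in\{1,2\}$ has an interval $[a_h,\Lambda_sa_h]$, initially with $a_h=1$.

Write $\{1,2\}=\{i,j\}$ with $\tilde w_ja_j\ge\tilde w_ia_i$, and keep
$$u_i\in[a_i,\ \Lambda_{s+1}a_i],\qquad u_j\in[\Lambda_sa_j/\Lambda_{s+1},\ \Lambda_sa_j].$$
For $l=i$ and for $l=j$, the minimum in (11) divided by the maximum equals
$$\frac{\Lambda_sa_j}{\Lambda_{s+1}^3a_i}=E\,\frac{a_j}{a_i}.$$
For $l>2$, this quotient is $\Lambda_{s+1}$ times as large. Thus (11) holds. ∎

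### 7.2 Proof of Theorem 7.1

By repeating calls, we may assume that there are exactly $T-1$ of them. We treat the output $\hat x$ as the vector of a $T$th call, with a weight already used (any weight if $T=1$).

*Step 1: the problem.* Fix orthonormal vectors $e_{1,0},\dots,e_{m,0}$. The objectives will be
$$F_h(x)=\tfrac12\|x\|^2_{A_h}-\langle e_{h,0},x\rangle,\qquad A_h=S_h+\kappa^{-1}\sum_{j\ne h}S_j,$$
with $S_h\succeq0$. Then $A_h\preceq\sum_jS_j\preceq\kappa A_{h'}$ for all $h,h'$, and $A_w=\sum_h\tilde w_hS_h$.

Consider call $t$, with weight $w$. Choose orthonormal vectors $e_{1,t},\dots,e_{m,t}$ that are orthogonal to all earlier $e_{l,s}$ and to all vectors submitted in calls $1,\dots,t$. This is possible since $n\ge m(2T+1)$. Write $x_{l,t}=\langle e_{l,t},x\rangle$.

Let $U_t$ be the box from Lemma 7.1, with indices $i,j$ as in (11). For each $l\in[m]$, put $P_l=8m^2T\max_{u\in U_t}u_i/u_l^2$, and assign
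$$P_l\,(x_{l,t-1}-x_{l,t})^2\ \text{ to }i,\qquad\frac{\tilde w_i}{\tilde w_j}P_l\,(x_{l,t-1}+x_{l,t})^2\ \text{ to }j.\tag{12}$$
Define $\|x\|^2_{S_h^{(t)}}$ as the sum of all terms assigned to $h$ so far, plus the squared norm of the component of $x$ orthogonal to all $e_{l,s}$ with $s\le t$. Then $\sum_hS_h^{(t)}\succ0$, so these matrices define an admissible problem. We answer call $t$ according to that problem. The final problem has $S_h=S_h^{(T)}$.

*Step 2: the answers are consistent.* Let $V_t$ be the orthogonal complement of $\{e_{l,s}:l\in[m],\ s\ge t\}$. It contains the vectors of call $t$. For $t'\ge t$, the quadratic form of $S_h^{(t')}-S_h^{(t)}$ involves only coordinates $x_{l,s}$ with $s\ge t$. Hence $A_h^{(t')}$ and $A_h^{(t)}$ agree on $V_t$. So the values, gradients and products returned in call $t$ remain correct at all later stages.

For the weight $w$ of call $t$, the two terms in (12) contribute
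$$2\tilde w_iP_l\,(x_{l,t-1}^2+x_{l,t}^2)$$
to $A_w^{(t)}$. There is no cross term. Therefore every $e_{l,s}$ with $s\ge t$ is an eigenvector of $A_w^{(t)}$, and $V_t$ is invariant under this matrix. For $v\in V_t$, the returned vector $(A_w^{(t)})^{-1}v$ lies in $V_t$, so $A_w^{(t')}$ also maps it to $v$. Thus the method produces the same output $\hat x$ on the final problem, and $\hat x_{l,T}=0$ for all $l$.

*Step 3: a good point exists.* Fix $u\in U_T$, which lies in all the boxes. By (11), the coefficients in (12) satisfy
$$P_l\ge8m^2T\,\frac{u_i}{u_l^2},\qquad\frac{\tilde w_i}{\tilde w_j}P_l\le\frac{u_j}{4Tu_l^2}.\tag{13}$$
Let $y=\sum_l\sum_{t=0}^T(u_l/m)\,e_{l,t}$. The difference terms in (12) vanish at $y$. By (13), each of the other $mT$ terms contributes at most $1/(m^2T)$ to $\sum_j\|y\|^2_{S_j}/u_j$. Since $u_j\le\kappa u_h$ for all $j,h$,
$$\frac{\|y\|^2_{A_h}}{u_h}\le\sum_j\frac{\|y\|^2_{S_j}}{u_j}\le\frac1m .$$
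Consequently $F_h(y)\le-u_h/(2m)$ for all $h$. In particular, $N(0)>0$.

*Step 4: the output is poor.* We may assume that $F(\hat x)\preceq F(0)=0$, since otherwise $\hat x$ is not an $\varepsilon$-solution. Put $\xi_l=\hat x_{l,0}/u_l$. Then $0\le\|\hat x\|^2_{S_h}\le\|\hat x\|^2_{A_h}\le2u_h\xi_h$.

Since $\hat x_{l,T}=0$, the Cauchy-Schwarz inequality gives $\sum_t(\hat x_{l,t-1}-\hat x_{l,t})^2\ge\hat x_{l,0}^2/T$. With (13),
$$8m\Big(\sum_l\xi_l\Big)^2\le8m^2\sum_l\xi_l^2\le\sum_h\frac{\|\hat x\|^2_{S_h}}{u_h}\le2\sum_h\xi_h .$$
Hence $\xi_h\le1/(4m)$, and
$$F_h(\hat x)\ge-\frac{u_h}{4m}\ge\frac12F_h(y)\quad\text{for all }h.$$
For any $y'\in\mathcal L(0)$, convexity now yields
$$F(\hat x)-F\Big(\frac{y+y'}2\Big)\succeq\frac12\big(F(0)-F(y')\big).$$
Therefore $N(\hat x)\ge N(0)/2$. ∎

**Remark 7.1.** The last display also gives $u_0^\alpha(\hat x)\ge u_0^\alpha(0)/2$ for every $\alpha\succ0$, so the lower bound holds for these merit functions too. The requirement $F(\hat x)\preceq F(x^0)$ is essential: without it, one solve minimizes any weighted sum of quadratics.

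**Corollary 7.1.** Fix $m\ge2$, $Q\ge1$ and $0<\varepsilon<1/2$. Consider the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem, in every dimension, that satisfies Assumptions 2.1 and 2.2. As $\kappa\to\infty$, this number is:

(i) $\Theta(\log\log\kappa)$, if the number of metrics is unrestricted;

(ii) $\kappa^{1/(3^r-1)+o(1)}$ for a fixed budget of $r$ metrics, if $m=2$;

(iii) $\kappa^{1/(2^{r+1}-2)+o(1)}$ for a fixed budget of $r$ metrics, if $m\ge2r$.

*Proof.* Parts (ii) and (iii) follow from Theorems 6.1 and 7.1. The upper bound in (i) is Theorem 5.1(iii) with $H_i^k=A_i$. A successful method with $T-1$ calls uses at most $T$ metrics, so Theorem 7.1 forces $6mT>\kappa^{1/(3^T-1)}$. Thus $\ln\kappa<3^T\ln(6mT)$, and $T\ge(1-o(1))\log_3\ln\kappa$. ∎

## 8 Conclusions

One trade-off metric per iteration gives a global linear rate that is independent of the mismatch between the Hessians. The mismatch enters only through an initial phase of $O(\log\log\kappa)$ iterations, and no deterministic method in the trade-off oracle model avoids this cost. When only $r$ metrics are allowed, the cost is a power of $\kappa$, whose exponent we determined for $m=2$ and for $m\ge2r$.

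These results are theoretical, and we report no experiments. The constants have not been optimized, and the polynomial in $m$ in Theorem 6.1 has a large degree. The following questions remain open.

- For $2<m<2r$, our bounds place the exponent between $1/(3^r-1)$ and $1/(2^{r+1}-2)$. What is its exact value?
- Theorem 7.1 covers deterministic methods that do not inspect matrix entries. Does it extend to randomized methods?
- Our methods need access to the matrices $A_i$ or to the Hessians. What is the corresponding complexity when the trade-off metric must be learned from gradient differences?

## References

1. M. A. T. Ansary, G. Panda. A modified quasi-Newton method for vector optimization problem. *Optimization* 64 (2015).
2. J. Chen, G. Li, X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286.
3. J. Chen, L. Tang, X. Yang. A Barzilai-Borwein descent method for multiobjective optimization problems. *European J. Oper. Res.* 311 (2023).
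4. J. Chen, L. Tang, X. Yang. Barzilai-Borwein descent methods for multiobjective optimization problems with variable trade-off metrics. arXiv:2309.06929.
5. J. Chen, L. Tang, X. Yang. Preconditioned Barzilai-Borwein methods for multiobjective optimization problems. Optimization Online (2024).
6. J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. Optimization Online (2024).
7. J. Chen, X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.
8. M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC* (2015).
9. J. Fliege, L. M. Graña Drummond, B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.* 20 (2009).
10. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).
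11. S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
12. J. F. Nash. The bargaining problem. *Econometrica* 18 (1950).
13. A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, E. Fetaya. Multi-task learning as a bargaining game. *ICML* (2022).
14. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
15. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer (2004).
16. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM (1994).
17. L. F. Prudente, D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.
18. Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM (2003).
19. K. Sikorski, H. Woźniakowski. Complexity of fixed points, I. *J. Complexity* 3 (1987).
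20. R. E. Steuer, E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. *Math. Program.* 26 (1983).
21. H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization* 73 (2024).
22. Y. Wu, Y. Wang, Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250.
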